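\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem*{Thm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sK}{\mathsf{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title[Christoffel deformations of integrable determinantal processes]{Christoffel deformations of determinantal point processes with integrable projection kernels}
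\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Christoffel deformation of an orthogonal polynomial ensemble multiplies its weight by $|q|^2$, where $q$ is a polynomial of degree $k$. Lazag extended this operation to the poissonized Plancherel measure and the $z$-measures, and raised the problem of a general construction. We construct the deformation and compute its kernel for every complex $q$ and every locally finite determinantal point process on $\R$, discrete or continuous, whose kernel is a real non-degenerate integrable projection of infinite rank and corank. Its nature is decided by one invariant $d\in\{0,1,\dots,\infty\}$ of the kernel: the deformed process is absolutely continuous with respect to the initial one if $k\le d$, and singular if $k>d$. When $d=0$, the deformation commutes with every weak approximation by orthogonal polynomial ensembles. When $d>0$, it does so under a tightness condition. If the conditional measures of the process are orthogonal polynomial ensembles, their deformations converge almost surely to that of the process. As an application, the deformations of all orders of the non-degenerate $z$-measures with $z\ne z'$ converge to explicit deformations of the Gamma process.
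\end{abstract}

\maketitle

\noindent Keywords: determinantal point processes, Christoffel deformations, integrable kernels, Palm measures, $z$-measures, Gamma process

\section{Introduction}

\subsection{Random partitions and integrable kernels}
A partition $\lambda$ is encoded by the configuration $\{\lambda_i-i\}\subset\Z$, or by its shift $\{\lambda_i-i+1/2\}$. In this encoding the poissonized Plancherel measure and the $z$-measures become determinantal point processes, and so is the Gamma process, which is a limit of the latter \cite{boo,johansson,bomeixner,bogamma}. Their correlation kernels are orthogonal projections and have the \emph{integrable} form
\begin{equation}\label{eq:int}
K(x,y)=\frac{A(x)B(y)-B(x)A(y)}{x-y}.
\end{equation}
The sine, Airy and Bessel kernels of random matrix theory have the same two properties.

In this paper, an \emph{integrable process} is a determinantal point process on $\R$ whose kernel is a real, locally trace class orthogonal projection of the form \eqref{eq:int} in $L^2(\mu)$, for some Radon measure $\mu$. We require $K$ and $1-K$ to have infinite rank, and $A$, $B$ to be linearly independent without common zeros, see Definition \ref{def:int}. No smoothness or growth condition is imposed.

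\subsection{Determinantal point processes and Christoffel deformations}
The $N$-point orthogonal polynomial ensemble with weight $\omega$ has a law proportional to $\prod_{i<j}(x_i-x_j)^2\prod_i d\omega(x_i)$. Its Christoffel deformation by a polynomial $q$ is the ensemble with weight $|q|^2\omega$. In other words, the law is multiplied by $\prod_i|q(x_i)|^2$ and normalized.

With infinitely many particles this product diverges. We multiply instead by $\prod_i\min(|q(x_i)|^2/t^2,1)$, normalize, and let $t\to\infty$. If $\P$ is an integrable process and $L$ is the range of its kernel, the limit exists and is the determinantal point process $\P^q$ of the subspace $qL\cap L^2(\mu)$. The task is to describe $\P^q$, to compare it with $\P$, and to decide whether it is the limit of the classical deformations of ensembles approximating $\P$.

\subsection{Background and motivations: conditional measures and Palm measures}
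Lazag \cite{lazag} proved that, for $q$ with distinct real roots, the deformed Charlier ensembles converge to a process described by Wronskians of Bessel functions. He gave similar formulas for the $z$-measures, and studied their limit towards the Gamma process when $\deg q=1$ (see Remark \ref{rem:lazag}). His arguments use asymptotics and analytic continuation of the special functions attached to each model. In \cite[Section 1.3]{lazag} he raises the problem of constructing and describing Christoffel deformations in general. He suggests approaching it through Bufetov's theorem \cite{bufcond} that, under a growth condition, the conditional measures of a rigid process with a smooth integrable kernel are orthogonal polynomial ensembles. We solve this problem for integrable processes, and we show that the suggested approximation converges.

Christoffel deformations are closely related to Palm measures. Bufetov \cite{bufquasi} proved, under a growth condition, that reduced Palm measures of the same order are related by regularized multiplicative functionals. Bufetov and Olshanski \cite{bufolsh} found a hierarchy of Palm measures of the Gamma processes, and Bufetov and Lazag \cite{buflazag} established determinantal identities for averages of ratios of characteristic polynomials. In these works the multiplier tends to $1$ at infinity, whereas $|q|^2$ is unbounded. The effect of conditioning and of rational transformations on integrable kernels is studied in \cite{bufquasi,claeysglesner,bertolacafasso}, and the algebraic step in the proof of Theorem \ref{thm:kernel} is a Darboux transformation of this kind. Christoffel transforms of particular discrete ensembles appear also in \cite{nns}.

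\subsection{Main results}
Let $\P$ be an integrable process. It may happen that a real unit vector $\varphi$ in the span of $A$ and $B$ is orthogonal to the range of $K$. Then $K(x,y)+\varphi(x)\varphi(y)$ is again an integrable projection kernel, and $\varphi$ plays the role of the next orthogonal polynomial. The \emph{depth} $d\in\{0,1,\dots,\infty\}$ of $\P$ is the number of times this step can be performed. It is infinite for the poissonized Plancherel measure and the non-degenerate $z$-measures. It is zero for the Gamma, sine, Airy and Bessel processes. It can also be finite and positive.

Let $q$ be a polynomial of degree $k$, whose roots may be complex or repeated. The following statement summarizes Theorems \ref{thm:kernel} and \ref{thm:dich}.

\begin{Thm}
For an integrable process $\P$ of depth $d$, the kernel of $\P^q$ is given by explicit determinants of size $2k+1$, built from the two functions that define the kernel after $\min(k,d)$ steps. If $k\le d$, then $\P^q$ is absolutely continuous with respect to $\P$, and its density is a renormalization of $\prod_x|q(x)|^2$. If $k>d$, the two processes are mutually singular.
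\end{Thm}

The second result removes the need for any asymptotic analysis of the deformed kernels, see Theorems \ref{thm:limit} and \ref{thm:cond}.

\begin{Thm}
Let $\Q_n$ be orthogonal polynomial ensembles or integrable processes that converge weakly to an integrable process $\P$ of depth $d$. If $d=0$, then $\Q_n^q$ converges weakly to $\P^q$. If $d>0$, the same holds under the tightness condition \eqref{eq:tight}. If the conditional measures of $\P$ on $[-n,n]$, given the configuration outside, are orthogonal polynomial ensembles, then their deformations converge to $\P^q$ almost surely, for every value of $d$.
\end{Thm}

The tightness condition cannot be omitted when $d>0$, see Proposition \ref{prop:sharp}. These results give the weak convergence of the deformed Charlier ensembles and the limit kernel of \cite[Theorem 3.1]{lazag}, now for all $q$. They also settle the Gamma limit in every order, see Theorem \ref{thm:gamma}.

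\begin{Thm}
Let $z\ne z'$ belong to the principal or the complementary series. For every $q$, the deformed $z$-measures converge as $\xi\to1$ to a determinantal point process whose kernel is expressed through the Gamma function and its derivatives. For $\deg q\ge1$, this process is singular with respect to the Gamma process.
\end{Thm}

\subsection{Organization of the paper}
Section \ref{sec:def} defines the deformation. Section \ref{sec:kernel} introduces the depth and computes the deformed kernel. Section \ref{sec:dich} compares $\P^q$ with $\P$, and Section \ref{sec:limit} treats limit transitions and conditional measures. Section \ref{sec:ex} applies the results to random partitions.

\section{Christoffel deformations of determinantal point processes}\label{sec:def}

\subsection{Notation}
Throughout, $\mu$ is a Radon measure on $\R$ and $L^2=L^2(\mu)$ is a complex Hilbert space. A function is identified with the operator of multiplication by it, and $x$ also denotes the independent variable. The trace norm and the Hilbert--Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. For an entire function $F$ we set $F^*(v)=\overline{F(\bar v)}$, and we call $F$ \emph{real} if $F^*=F$. The determinant of two vectors $V,V'\in\C^2$ is written $V\wedge V'$. The polynomial $q$ is monic of degree $k\ge1$, and $Z$ is the set of its real roots.

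A configuration $X$ is a locally finite subset of $\R$. Configurations carry the vague topology, and $\Rightarrow$ denotes weak convergence of point processes. We put
\[
S_f(X)=\sum_{x\in X}f(x),\qquad \Psi_g(X)=\prod_{x\in X}g(x).
\]
The $\sigma$-algebra generated by $X\setminus[-n,n]$ is denoted by $\cF_n$.

\subsection{Determinantal point processes}
Let $L\subset L^2$ be a closed subspace whose orthogonal projection $K$ is locally trace class, that is, $\one_IK$ is Hilbert--Schmidt for every bounded $I\subset\R$. The determinantal point process $\P=\P_L$ is characterized by
\begin{equation}\label{eq:fred}
\E\,\Psi_g=\det\big(1+K(g-1)K\big)=\det\big(KgK|_L\big)
\end{equation}
for all bounded complex $g$ with $g-1$ compactly supported \cite{soshnikov,shiraitakahashi}. Its intensity measure $\sigma_\P$ satisfies, for real bounded compactly supported $f$,
\begin{equation}\label{eq:var}
\sigma_\P(f)=\E S_f=\tr(KfK),\qquad \Var S_f=\tfrac12\|[f,K]\|_2^2\le\sigma_\P(f^2).
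\end{equation}
An \emph{orthogonal polynomial ensemble} is the case where $L$ consists of the polynomials of degree less than $N$. Here $\mu$ has at least $N$ points in its support and finite moments up to order $2N-2$.

We use three general facts. First, the tail $\sigma$-algebra $\bigcap_n\cF_n$ is $\P$-trivial \cite{bqs}. Second, if $f\ge0$ is supported in a bounded set $I$ and $L'\subset L^2$ is another such subspace, then
\begin{equation}\label{eq:lip}
\big|\E_{\P_L}e^{-S_f}-\E_{\P_{L'}}e^{-S_f}\big|\le\|\one_I(K-K')\one_I\|_1.
\end{equation}
Indeed, $\E e^{-S_f}=\det(1-sKs)$ with $s=(1-e^{-f})^{1/2}$, and at a positive contraction $T$ the derivative of $\det(1-T)$ in a direction $T'$ is at most $\|T'\|_1$ in absolute value.

Third, weak convergence of such processes implies vague convergence of their intensities. To see this, let $\chi\in C_c(\R)$ with $0\le\chi\le1$. The laws of $S_\chi$ are tight and $\Var S_\chi\le\E S_\chi$. By Chebyshev's inequality the means are bounded, hence so are the second moments, and the variables are uniformly integrable.

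\subsection{Multiplication of a subspace by a function}
We call a locally bounded Borel function $g$ \emph{coercive} if $\|gf\|\ge c\|f\|$ for some $c>0$ and all $f\in L$. The subspace $L[g]=gL\cap L^2$ is then closed. We write $K[g]$ for its orthogonal projection and $\P[g]=\P_{L[g]}$. If $g$ is bounded, $G=K|g|^2K|_L$ is invertible and
\begin{equation}\label{eq:proj}
U=gG^{-1/2}:L\to L[g]\ \text{ is unitary},\qquad K[g]=gG^{-1}K\bar g.
\end{equation}
Part (b) of the next lemma is due to Bufetov \cite{bufmult}.

\begin{lem}\label{lem:mult}
Let $g$ be coercive.
\begin{enumerate}
\item[(a)] $K[g]$ is locally trace class, and $\P[g]$ depends only on $|g|$ up to a constant factor. If $g'$ is locally bounded, $|g'|\ge|g|$, and $g'=g$ on a bounded set $I$, then $\one_IK[g']\one_I\le\one_IK[g]\one_I$.
\item[(b)] If $g-1$ has compact support, then $\P[g]=\Psi_{|g|^2}\P/\E\Psi_{|g|^2}$.
\item[(c)] If $g_n\to g$ pointwise, $|g_n|\le|g|$, and the $g_n$ are coercive with a common constant, then $K[g_n]\to K[g]$ strongly.
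\end{enumerate}
\end{lem}

\begin{proof}
(a) For $h\in L^2$ supported in $I$ we have
\[
\langle K[g]h,h\rangle=\sup\big\{|\langle gf,h\rangle|^2:\ f\in L,\ \|gf\|\le1\big\}\le c^{-2}\langle K\bar gh,\bar gh\rangle .
\]
This gives the local trace class property and the monotonicity. Multiplying a subspace by a function of modulus one does not change \eqref{eq:fred}.

(b) By \eqref{eq:fred} and \eqref{eq:proj}, $\E_{\P[g]}\Psi_h=\det(U^*hU)=\E\Psi_{h|g|^2}/\E\Psi_{|g|^2}$.

(c) If $h=gf\in L[g]$, then $g_nf\to h$ by dominated convergence, so $K[g_n]h\to h$. If $h\perp L[g]$, write $K[g_n]h=g_nf_n$ with $f_n\in L$. The sequences $f_n$ and $g_nf_n$ are bounded. Along a subsequence where both converge weakly, testing against compactly supported functions shows that the limits are $f\in L$ and $gf\in L[g]$. Thus $\|K[g_n]h\|^2=\langle g_nf_n,h\rangle\to0$ along every such subsequence, and $K[g_n]h\to0$.
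\end{proof}

\subsection{Definition of the deformation}
We say that $q$ is \emph{admissible} for $\P$ if no non-zero element of $L$ is supported in $Z$. This is equivalent to $\|\one_ZK\|<1$, and by \eqref{eq:fred} to $\P(X\cap Z=\emptyset)>0$. As a neighbourhood $J$ shrinks to $Z$, the operator $\one_JK$ tends to $\one_ZK$ in Hilbert--Schmidt norm, so that $\|\one_JK\|<1$ for some $J$. Hence, if $q$ is admissible, any locally bounded function whose modulus is bounded below outside each neighbourhood of $Z$ is coercive.

\begin{defi}
Let $q$ be admissible for $\P=\P_L$. The \emph{Christoffel deformation} of $\P$ is $\P^q=\P[q]$. We write $L^q=qL\cap L^2$ and $K^q=K[q]$.
\end{defi}

Equivalently, $\P^q$ is the process of the subspace $L\cap L^2(|q|^2\mu)$ of $L^2(|q|^2\mu)$. For an $N$-point orthogonal polynomial ensemble, this is the ensemble with weight $|q|^2\mu$ whenever the latter exists. The next proposition shows that $\P^q$ depends only on the law $\P$.

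\begin{prop}\label{prop:trunc}
Let $q$ be admissible, and let $g_t=q\min(1,t/|q|)$ for $t\ge1$. Then $\P[g_t]$ is proportional to $\prod_{x\in X}\min(|q(x)|^2/t^2,1)\cdot\P$, and $\|\one_I(K[g_t]-K^q)\one_I\|_1\to0$ as $t\to\infty$ for every bounded $I$. In particular $\P[g_t]\Rightarrow\P^q$.
\end{prop}

\begin{proof}
The first claim is Lemma \ref{lem:mult}(b) for $|g_t|/t$. For large $t$ we have $g_t=q$ on $I$. By (a) and (c), the trace class operators $\one_IK[g_t]\one_I$ then decrease and converge strongly to $\one_IK^q\one_I$, hence they converge in trace norm. Now apply \eqref{eq:lip}.
\end{proof}

\section{Integrable kernels and the kernel of the deformation}\label{sec:kernel}

\subsection{Integrable processes}
\begin{defi}\label{def:int}
The process $\P_L$ is \emph{integrable} if $K$ and $1-K$ have infinite rank, the kernel of $K$ is real, and
\[
(x-y)K(x,y)=V(x)\wedge V(y)\qquad\text{for $\mu\otimes\mu$-almost all $(x,y)$},
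\]
where $V=(A,B)$ is a pair of real Borel functions without common zeros that are linearly independent modulo $\mu$-null sets. We denote by $W$ the complex span of $A$ and $B$.
\end{defi}

The roots of $q$ need not lie in the support of $\mu$, so we need a canonical continuation of $V$ to $\C$. It comes from Krein's representation of symmetric operators in de Branges spaces \cite{debranges,silvatoloza}. Closely related statements for determinantal processes are due to Bufetov and Romanov \cite{bufrom} and to Romanov \cite{romanov}. We prove the version we need at the end of this section.

\begin{prop}\label{prop:normal}
Let $\P_L$ be integrable. Then $V=\rho\sV$ almost everywhere, where $\rho$ is a real Borel function without zeros and $\sV$ is a pair of real entire functions without common zeros. Moreover $L=\rho H$, where $H$ is a space of entire functions embedded injectively in $L^2(\rho^2\mu)$, with the following properties.
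\begin{enumerate}
\item[(N1)] Let $\sK(v,w)=\sV(v)\wedge\sV(w)/(v-w)$. For all $v\in\C$ and $F\in H$, we have $\sK(\cdot,v)\in H$ and $F(v)=\int\sK(v,y)F(y)\rho(y)^2d\mu(y)$.
\item[(N2)] If $F\in H$, $v\in\C$ and $F(v)=0$, then $F/(x-v)\in H$.
\end{enumerate}
Any factorization $V=\rho\sV$ of the above kind can be used, provided that $V(x)\wedge\sV(v)/(x-v)$ belongs to $L$ for all $v\notin\R$.
\end{prop}

Replacing $(\mu,L,V)$ by $(\rho^2\mu,H,\sV)$ changes neither $\P$ nor $\P^q$. After this replacement we say that the process is in \emph{normal form}. Thus $L=H$, the pair $V$ is entire, and $K(v,w)$ is defined on $\C^2$. By (N1), $W\subset H+xH$. Except in Section \ref{sec:normalproof}, integrable processes are taken in normal form.

\subsection{The depth}
For any subspace $L$ and any $j\ge0$ we set
\[
L_j=(L+xL+\dots+x^jL)\cap L^2.
\]
In normal form we also use the space of entire functions $H_j=H+xH+\dots+x^jH$. If $j\ge1$, every $F\in H_j$ can be written as $F_0+(x-v)G$ with $F_0\in H$ and $G\in H_{j-1}$. Hence (N2) gives
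\begin{equation}\label{eq:div}
F\in H_j,\quad F(v)=0\quad\Longrightarrow\quad F/(x-v)\in H_{j-1}.
\end{equation}

\begin{lem}\label{lem:chain}
Let $\P_L$ be integrable.
\begin{enumerate}
\item[(a)] No non-zero element of $H_j$ vanishes almost everywhere outside a finite set. In particular, every $q$ is admissible, and $L_j=H_j\cap L^2$ is a space of entire functions.
\item[(b)] We have $L_{j+1}=(L_j)_1$ and $L_1=L\oplus(W\cap L^\perp)$, where $\dim(W\cap L^\perp)\le1$. If $W\cap L^\perp$ contains a real unit vector $\varphi$, and $V$ is transformed by $SL_2(\R)$ so that $A=\varphi$, then $\P_{L_1}$ is integrable and in normal form, with the pair $V_1=(\varphi,B-x\varphi)$.
\item[(c)] $L^q$ consists of the functions in $L_k$ that are divisible by $q$, and has codimension $k$ in $L_k$. The space $H\cap qH$ has codimension $k$ in $H$, and equals $(q/s)(H\cap sH)$ for every polynomial $s$ of degree $k$.
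\end{enumerate}
\end{lem}

\begin{proof}
(a) Otherwise, multiplication by a polynomial produces a non-zero $G\in H_n$, $n\ge1$, that vanishes on $\supp\mu$. This support is then discrete. For any distinct points $p_1,\dots,p_n\in\supp\mu$, the function $G/\prod_i(x-p_i)$ is by \eqref{eq:div} a non-zero element of $L$ supported on these points. So any $n$ point evaluations are linearly dependent on $L^\perp$. This gives $\dim L^\perp<n$, a contradiction.

(b) If $F\in L_{j+1}$, write $F=F_0+(x-i)G$ with $F_0\in H$ and $G\in H_j$. Then $G\in L^2$, so $F\in(L_j)_1$. The reverse inclusion is clear.

We know that $W\cap L^\perp\subset L_1$. Conversely, let $f\in L$ and $xf\in L^2$. The components of $V/(1+|x|)$ are in $L^2$, so $Vf$ is integrable, and
\[
(1-K)(xf)=xKf-K(xf)=V\wedge\int Vf\,d\mu\in W .
\]
This proves the formula for $L_1$. The function $(x-i)K(x,i)$ lies in $W$. It is not in $L^\perp$, since its scalar product with $K(\cdot,i)$ would have imaginary part $-\|K(\cdot,i)\|^2\ne0$. So $\dim(W\cap L^\perp)\le1$.

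The reproducing kernel of $L\oplus\C\varphi$ is
\[
K(v,w)+\varphi(v)\varphi(w)=\frac{V_1(v)\wedge V_1(w)}{v-w}.
\]
The components of $V_1$ have no common zeros, and they are independent modulo null sets by (a). Property (N2) for $L_1$ follows from \eqref{eq:div}.

(c) The description of $L^q$ follows from \eqref{eq:div}. By (N2), $H\cap qH$ consists of the functions in $H$ divisible by $q$. Let $p$ be a polynomial and $u\in\C$. Since $\dim H=\infty$, some non-zero $F\in H$ is divisible by $p$. Dividing $F$ by $x-u$ as many times as necessary, we can arrange that $F/p$ is entire and non-zero at $u$. So each linear factor of $q$ raises the codimension by exactly one. By (b), the same argument applies to $L_k$.

Finally, if $G\in H$ and $qG\in H$, then successive division by the factors of $q$ shows that $x^jG\in H$ for all $j\le k$. Hence $sG\in H$, and the roles of $q$ and $s$ can be exchanged.
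\end{proof}

\begin{defi}
The \emph{depth} of an integrable process $\P_L$ is $d=\sup_j\dim(L_j/L)$.
\end{defi}

The space $W\cap L^\perp$ is stable under conjugation, so it contains a real unit vector unless it is zero. By Lemma \ref{lem:chain}(b), $\dim(L_j/L)=\min(j,d)$, and each $L_j$ has an integrable kernel given by an explicit pair $V_j=(A_j,B_j)$. In the language of \cite{debranges}, the one-dimensional steps $L_j\subset L_{j+1}$ correspond to indivisible intervals of a chain of spaces. From now on $r=\min(k,d)$, so that $L_k=L_r$. By Lemma \ref{lem:chain}(c),
\begin{equation}\label{eq:ranks}
K^q=K+\Phi-\Phi',
\end{equation}
where $\Phi$ and $\Phi'$ are the orthogonal projections onto $L_k\ominus L$ and $L_k\ominus L^q$. Their ranks are $r$ and $k$.

\begin{rem}
For the sine, discrete sine, Airy and Bessel kernels, the classical asymptotics show that $W\cap L^2=\{0\}$. Their depth is therefore zero.

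Here is an example of depth one. Let $d\mu=dx/|E(x)|^2$ with $E(x)=\cos x-i(\sin x+x\cos x)$. The de Branges space of $E$ lies isometrically in $L^2(\mu)$, and its kernel is
\[
\frac{\sin(x-y)}{\pi(x-y)}+\frac{\cos x\cos y}{\pi}.
\]
Since $\cos x$ is not in the Paley--Wiener space $L$, this space is $L\oplus\C\cos x$. So the sine kernel is a projection in $L^2(\mu)$, of depth at least one. Depth two or more would force both $\cos x$ and $\sin x+x\cos x$ to lie in $L^2(\mu)$, which is impossible because $\int|E|^2d\mu=\infty$.
\end{rem}

\subsection{The deformed kernel}
Let $\ell_1,\dots,\ell_{2k}$ be the functionals $F\mapsto F^{(m)}(u)$, where $u$ is a root of $qq^*$ and $m$ is less than its multiplicity. For distinct real roots $u_1,\dots,u_k$ of $q$, they are $F(u_i)$ and $F'(u_i)$. Let $e_1,\dots,e_{2k}$ be the functions $x^jA_r$ and $x^jB_r$, $0\le j<k$. For an entire function $G$, set
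\begin{equation}\label{eq:dets}
\delta=\det\big(\ell_i(e_j)\big)_{i,j=1}^{2k},\qquad
D[G](x)=\begin{vmatrix}
\ell_1(e_1)&\dots&\ell_1(e_{2k})&\ell_1(G)\\
\vdots&&\vdots&\vdots\\
\ell_{2k}(e_1)&\dots&\ell_{2k}(e_{2k})&\ell_{2k}(G)\\
e_1(x)&\dots&e_{2k}(x)&G(x)
\end{vmatrix},
\end{equation}
and let $D_A=D[x^kA_r]$ and $D_B=D[x^kB_r]$.

\begin{thm}\label{thm:kernel}
Let $\P$ be an integrable process of depth $d$ in normal form, let $q$ be a monic complex polynomial of degree $k$, and let $r=\min(k,d)$. Then $\delta\ne0$, and $\P^q$ has the correlation kernel
\begin{equation}\label{eq:kernel}
\frac{D_A(x)D_B(y)-D_B(x)D_A(y)}{\delta^2\,|q(x)q(y)|\,(x-y)}
\end{equation}
with respect to $\mu$. The values on the diagonal and at the roots of $q$ are defined by continuity. If the roots of $q$ are distinct points of $\supp\mu$, then $\P^q$ is the reduced Palm measure of $\P_{L_r}$ at these points.
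\end{thm}

\begin{proof}
By Lemma \ref{lem:chain}(c), $L^q$ is the subspace of $L_r$ of functions divisible by $q$. The last assertion is thus the description of Palm measures by Shirai and Takahashi \cite{shiraitakahashi}. In the rest of the proof we write $V$ for $V_r$ and $K$ for the kernel of $L_r$.

\smallskip\noindent\textbf{Step 1.}
Suppose that $T(v)=v^k\mathrm{Id}+(\text{lower terms})$ is a $2\times2$ matrix polynomial such that $qq^*$ divides $TV$. We claim that a polynomial row $p$ of degree less than $k$ such that $qq^*$ divides $pV$ must vanish.

Let $\tau$ be a row of $T$. By Cramer's rule, the components of $(p\wedge\tau)V$ are polynomial combinations of $pV$ and $\tau V$. Since $V$ has no zeros, $qq^*$ divides $p\wedge\tau$. This polynomial has degree less than $2k$, so it is zero. As $\det T\not\equiv0$, we get $p=0$.

In particular $T$ is unique. It is real, because conjugating its coefficients gives another solution.

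\smallskip\noindent\textbf{Step 2.}
Let $q=x-u$. The functions in $L_r$ have no common zero, so $\kappa=K(u,\bar u)>0$. Put
\[
\widehat V(v)=(v-\bar u)\big(V(v)-\kappa^{-1}K(v,\bar u)V(u)\big)
=(v-\bar u)V(v)-\kappa^{-1}\big(V(v)\wedge V(\bar u)\big)V(u).
\]
The first expression is divisible by $(v-u)(v-\bar u)$. The second has the form $(v\,\mathrm{Id}-C)V(v)$ with a constant matrix $C$. By Step 1, $\widehat V$ is real, so that also $\widehat V(w)=(w-u)\big(V(w)-\kappa^{-1}K(u,w)V(\bar u)\big)$. With $\alpha=K(v,\bar u)/\kappa$ and $\beta=K(u,w)/\kappa$, we obtain
\begin{align*}
\frac{\widehat V(v)\wedge\widehat V(w)}{(v-\bar u)(w-u)}
&=(v-w)K(v,w)-\alpha\beta\kappa\big((v-\bar u)+(u-w)-(u-\bar u)\big)\\
&=(v-w)\Big(K(v,w)-\frac{K(v,\bar u)K(u,w)}{K(u,\bar u)}\Big).
\end{align*}
The last bracket is the kernel of the subspace $\{F\in L_r:F(u)=0\}$. Dividing this subspace by $x-u$, we get a space of entire functions in $L^2(|x-u|^2\mu)$ with kernel $\widetilde V(v)\wedge\widetilde V(w)/(v-w)$, where $\widetilde V=\widehat V/(qq^*)$ is real and entire.

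\smallskip\noindent\textbf{Step 3.}
By Lemma \ref{lem:chain}(c), the functions of the new space have no common zero, and therefore $\widetilde V$ has no zeros. The same is true after any number of such steps. We can thus apply Step 2 to the roots of a general $q$ one after the other. This yields a matrix $T$ as in Step 1 such that the space $L^q/q\subset L^2(|q|^2\mu)$ has the kernel
\begin{equation}\label{eq:tilde}
\widetilde K(v,w)=\frac{\widetilde V(v)\wedge\widetilde V(w)}{v-w},\qquad \widetilde V=\frac{TV}{qq^*}.
\end{equation}
The claim of Step 1 says that $\delta\ne0$. Consequently $D[G]/\delta$ is the only function in $G+\operatorname{span}(e_j)$ divisible by $qq^*$, and $TV=(D_A,D_B)/\delta$. With respect to $\mu$, the process $\P^q$ has the kernel $|q(x)|\widetilde K(x,y)|q(y)|$, which is \eqref{eq:kernel}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:normal}}\label{sec:normalproof}
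For almost every $y$, the function $K(\cdot,y)$ lies in $L$. Taking two such points with independent vectors $V(y)$, we see that $W\subset L+xL$. Moreover, no non-zero element of $L$ is supported at a single point $p$. Otherwise $K(x,p)=0$ for $x\ne p$, so that $V\wedge V(p)=0$ almost everywhere, contrary to the independence of $A$ and $B$.

\smallskip\noindent\textbf{Step 1.}
For $v\notin\R$, let $R_v=(x-v)^{-1}$. The commutator $[K,R_v]$ has the kernel $V(x)\wedge V(y)/((x-v)(y-v))$, so its range is the plane $R_vW$. We have
\[
[K,R_v](1-K)=KR_v(1-K),\qquad [K,R_v]K=-(1-K)R_vK .
\]
The ranges of these two operators span $R_vW$, and lie in $L$ and $L^\perp$ respectively. Up to sign the operators are transposes of each other for the bilinear form $\int fg\,d\mu$, so they have the same rank. Hence both have rank one, and $L\cap R_vW$ is a line, the range of the first.

Let $\mathcal D=\{f\in L:xf\in L\}$. A function $h\in L$ lies in $(x-v)\mathcal D$ if and only if $(1-K)R_vh=0$. Thus $(x-v)\mathcal D$ is the annihilator in $L$ of the line $L\cap R_vW$.

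\smallskip\noindent\textbf{Step 2.}
For every $v\in\C$, the polynomial $x-v$ is admissible, hence coercive. So the operators $x-v:\mathcal D\to L$, where $\mathcal D$ has the graph norm, are injective with closed range. By the stability of the index \cite[Chapter IV, \S5]{kato}, the range has codimension one for all $v\in\C$.

If $g\in L\setminus(x-v_0)\mathcal D$, the map $(f,c)\mapsto(x-v)f+cg$ from $\mathcal D\oplus\C$ to $L$ is invertible for $v$ near $v_0$. The second component of its inverse is a functional with kernel $(x-v)\mathcal D$ that depends holomorphically on $v$. Fix a real $f_0\in L\setminus(x-i)\mathcal D$, and normalize these functionals to take the value $1$ at $f_0$. This gives a meromorphic family on $\C$, without zeros and symmetric under conjugation. We multiply it by a real entire function whose zeros are exactly its poles, with multiplicities. The result is an entire family of non-zero vectors $k_v\in L$ with $k_{\bar v}=\overline{k_v}$, such that $\hat f(v)=\int k_vf\,d\mu$ vanishes if and only if $f\in(x-v)\mathcal D$.

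It follows that $\widehat{xf}(v)=v\hat f(v)$ for $f\in\mathcal D$, and that the space $H=\{\hat f:f\in L\}$ satisfies (N2).

\smallskip\noindent\textbf{Step 3.}
By Step 1, $(x-v)k_v\in W$ for $v\notin\R$, and by continuity for all $v$. Hence
\begin{equation}\label{eq:kv}
(x-v)k_v(x)=V(x)\wedge\sV(v)
\end{equation}
with a real entire pair $\sV$. It has no zeros, because $k_v$ is not supported at one point. For almost every $x$, the Taylor series of $v\mapsto k_v$ evaluated at $x$ converges for all $v$, and \eqref{eq:kv} holds for all $v$. Taking $v=x$ gives $V=\rho\sV$ with $\rho$ real and non-zero, and then $k_v=\rho\,\sK(\cdot,v)$. The measure $\rho^2\mu$ is Radon since $V$ is locally square integrable.

For almost every $y$, the function $K(\cdot,y)-\rho(y)k_y\in L$ vanishes outside $\{y\}$, so it is zero. Therefore $f=\rho\hat f$ for all $f\in L$. Thus $L=\rho H$, and $H$ embeds injectively in $L^2(\rho^2\mu)$.

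\smallskip\noindent\textbf{Step 4.}
It remains to show that $\hat k_v=\sK(\cdot,v)$. The map $f+xg\mapsto\hat f+x\hat g$ is well defined on $L+xL$, because $f+xg=0$ implies $g\in\mathcal D$. Let $V^\sharp$ be the image of $V$. Applying the map to \eqref{eq:kv} gives $(w-v)\hat k_v(w)=V^\sharp(w)\wedge\sV(v)$. Taking $w=v$, we get $V^\sharp=\gamma\sV$ with $\gamma$ entire, so that $\hat k_v(w)=\gamma(w)\sK(w,v)$. Both $\hat k_v(w)$ and $\sK(w,v)$ are symmetric in $v$ and $w$, hence $\gamma$ is constant. Since $V=\rho V^\sharp=\gamma V$, this constant is $1$, and (N1) is proved.

Finally, let $V=\rho'\sV'$ be a factorization as in the last sentence of the proposition. Since $L\cap R_vW$ is a line, $\sV'=\theta\sV$ with $\theta$ real, entire and without zeros. Then (N1) and (N2) hold for $\rho'$, $\sV'$ and the space $\theta H$. \qed

\section{Absolute continuity and singularity}\label{sec:dich}

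\subsection{Main result}
Let $\Delta_n(X)=\prod_{x\in X,\,|x|\le n}|q(x)|^2$.

\begin{thm}\label{thm:dich}
Let $\P$ be an integrable process of depth $d$, and let $q$ have degree $k$.
\begin{enumerate}
\item[(i)] If $k>d$, then $\P^q$ and $\P$ are mutually singular.
\item[(ii)] If $k\le d$, then $\P^q=\Psi\P$, where $\P$-almost surely
\begin{equation}\label{eq:density}
\Psi=\lim_{n\to\infty}\frac{\Delta_n}{\E(\Delta_n\mid\cF_n)}.
\end{equation}
For every $n$ we have $\Psi=\Delta_n\Theta_n$, with $\Theta_n$ measurable with respect to $\cF_n$. The density is almost surely positive on the event $\{X\cap Z=\emptyset\}$. In particular, $\P^q$ and $\P$ are equivalent if $\mu(Z)=0$.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:dich}}
We use cut-off functions with small variance, following an idea of Ghosh and Peres \cite{ghoshperes}.

\begin{lem}\label{lem:cutoff}
There are $\chi_n\in C_c(\R)$ with $0\le\chi_n\le1$, $\chi_n=1$ on $[-n,n]$, and $\|[\chi_n,K]\|_2\to0$.
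\end{lem}

\begin{proof}
For $v\notin\R$, the commutator $[(x-v)^{-1},K]$ has rank two, so its Hilbert--Schmidt norm is at most $3/|\operatorname{Im}v|$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The Cauchy--Pompeiu formula, applied to $a+ib\mapsto(\chi(a)+ib\chi'(a))\chi(b)$, gives the Helffer--Sj\"ostrand representation
\[
\chi(x/t)=\int_\C\frac{t\,\theta(v)}{x-tv}\,d^2v,\qquad t>0,
\]
where $\theta$ has compact support and $|\theta(v)|\le C|\operatorname{Im}v|$. So the commutators $[\chi(\cdot/t),K]$ are bounded in Hilbert--Schmidt norm. They tend to zero strongly as $t\to\infty$, hence weakly in the Hilbert--Schmidt class. By Mazur's lemma, some convex combination $\chi_n$ of the functions $\chi(\cdot/t)$, $t\ge n$, satisfies $\|[\chi_n,K]\|_2<1/n$.
\end{proof}

We first prove (i). By \eqref{eq:ranks}, $K^q-K$ has finite rank, so $\|[\chi_n,K^q]\|_2\to0$ as well. By \eqref{eq:var}, the variance of $S_{\chi_n}$ tends to zero under both $\P$ and $\P^q$. The difference of the two means is $\tr\chi_n(\Phi-\Phi')$, which tends to $d-k\ne0$. Chebyshev's inequality gives events whose probabilities tend to $1$ under $\P$ and to $0$ under $\P^q$. This proves (i).

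From now on $k\le d$. In Steps 1 and 2 we approximate $K^q$ in Hilbert--Schmidt norm by projections to which Lemma \ref{lem:mult}(b) applies. In Step 3 we show that the corresponding densities converge, and in Step 4 we identify the limit.

\smallskip\noindent\textbf{Step 1.}
For $t\ge1$, let $s_t=(1+ix/t)^k$ and $h_t=q/s_t$. These functions are bounded, $|h_1|\le|h_t|\le|q|$, and $h_1$ is coercive. By Lemma \ref{lem:mult}(c), $K[h_t]\to K^q$ strongly as $t\to\infty$.

By Lemma \ref{lem:chain}(c), the space $\mathcal N=H\cap qH=h_t(H\cap s_tH)$ has codimension $k$ in $H$ and in $L[h_t]=h_tH$. Since $k\le d$, it has codimension $2k$ in $L_k$, hence codimension $k$ in $L^q$. After subtracting the projection onto $\mathcal N$, we thus have projections of rank $k$ converging strongly to a projection of rank $k$. Such a convergence holds in Hilbert--Schmidt norm, so
\[
\|K[h_t]-K^q\|_2\to0 .
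\]

\smallskip\noindent\textbf{Step 2.}
Fix $t$. Put $h=h_t/h_t(\infty)$, $\varepsilon_m=(\chi_m-1)(h-1)$ and $h^{(m)}=h+\varepsilon_m$. Then $h^{(m)}-1$ has compact support, $h^{(m)}=h$ on $[-m,m]$, and $\|\varepsilon_m\|_\infty\to0$. For large $m$ the function $h^{(m)}$ is coercive, and by \eqref{eq:proj} the projections $\Pi_m=K[h^{(m)}]$ tend to $\Pi=K[h]=K[h_t]$ in operator norm.

As $h$ is a polynomial in $(x-it)^{-1}$, the commutator $[h,K]$ has finite rank. Therefore
\[
[\varepsilon_m,K]=(\chi_m-1)[h,K]+[\chi_m,K](h-1)
\]
tends to zero in Hilbert--Schmidt norm. By Step 1, $K-\Pi$ has finite rank. Using \eqref{eq:proj} and $(1-\Pi)hK=0$, we get
\[
\|(1-\Pi)\Pi_m\|_2\le C\|(1-\Pi)\varepsilon_mK\|_2
\le C\big(\|[\varepsilon_m,K]\|_2+\|K-\Pi\|_2\|\varepsilon_m\|_\infty\big)\to0 .
\]
When $\|\Pi_m-\Pi\|<1$, the operator $\Pi\Pi_m$ is an isomorphism between the two ranges. The compressions $\Pi_m\Pi\Pi_m$ and $\Pi\Pi_m\Pi$ are then unitarily equivalent, whence $\|\Pi_m-\Pi\|_2^2=2\|(1-\Pi)\Pi_m\|_2^2\to0$.

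Taking $t=n$ and then $m\ge n$ large enough, we obtain bounded coercive functions $f_n$ with $f_n-1$ compactly supported, and constants $c_n$, such that
\begin{equation}\label{eq:fn}
f_n=c_n\,q/s_n\ \text{ on }[-n,n],\qquad\|K[f_n]-K^q\|_2\to0 .
\end{equation}

\smallskip\noindent\textbf{Step 3.}
The following estimate is in the spirit of Powers and St\o rmer \cite{powersstormer}. Let $\psi_n=|\Psi_{f_n}|/(\E|\Psi_{f_n}|^2)^{1/2}$, so that $\P[f_n]=\psi_n^2\P$. Let $U_n:L\to L^2$ be the isometry \eqref{eq:proj} attached to $f_n$. By \eqref{eq:fred},
\[
\E\,\psi_n\psi_m\ge\frac{|\E\Psi_{\bar f_nf_m}|}{(\E\Psi_{|f_n|^2}\,\E\Psi_{|f_m|^2})^{1/2}}=|\det(U_n^*U_m)|.
\]
Since $\det(1-T)\ge1-\tr T$ for a positive contraction $T$, we have
\[
|\det(U_n^*U_m)|^2=\det\big(1-U_n^*(1-K[f_m])U_n\big)\ge1-\|K[f_n]-K[f_m]\|_2^2 .
\]
So the unit vectors $\psi_n$ form a Cauchy sequence in $L^2(\P)$, and $\psi_n^2$ converges in $L^1(\P)$ to some $\Psi$. For bounded $I$,
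\[
\|\one_I(K[f_n]-K^q)\one_I\|_1\le\|K[f_n]-K^q\|_2\big(\|K[f_n]\one_I\|_2+\|K^q\one_I\|_2\big)\to0 .
\]
By \eqref{eq:lip}, $\P[f_n]\Rightarrow\P^q$, and therefore $\P^q=\Psi\P$.

\smallskip\noindent\textbf{Step 4.}
Fix $m$. By \eqref{eq:fn}, for $n\ge m$ the density $\psi_n^2$ is the product of $\Delta_m$, of an $\cF_m$-measurable factor, and of $\prod_{x\in X,\,|x|\le m}|s_n(x)|^{-2}$. The last factor tends to $1$ for every $X$. Passing to a subsequence along which $\psi_n^2\to\Psi$ almost surely, we get $\Psi=\Delta_m\Theta_m$. Here $\Theta_m$ is the upper limit of the $\cF_m$-measurable factors where it is finite, and $0$ elsewhere.

By reverse martingale convergence and tail triviality,
\[
\Theta_m\,\E(\Delta_m\mid\cF_m)=\E(\Psi\mid\cF_m)\to1\qquad\text{almost surely}.
\]
So almost surely both factors on the left are positive for large $m$. Then $\Delta_m/\E(\Delta_m\mid\cF_m)=\Psi/\E(\Psi\mid\cF_m)$, which gives \eqref{eq:density}. On the event $\{X\cap Z=\emptyset\}$ we also get $\Psi=\Delta_m\Theta_m>0$. \qed

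\section{Limit transitions and conditional measures}\label{sec:limit}

\subsection{Convergence of the deformations}
Let $\Q=\P_M$ be an orthogonal polynomial ensemble or an integrable process, with reference measure $\omega$. Both $M$ and $M^q$ have codimension at most $k$ in $M_k$. For integrable processes this is Lemma \ref{lem:chain}. For an $N$-point ensemble it holds because $M_k$ consists of the square integrable polynomials of degree less than $N+k$, and those divisible by $q$ lie in $M^q$. Set
\[
\nu_\Q=\sum_i|p_i|^2\,\omega,
\]
where $(p_i)$ is an orthonormal basis of $M_k\ominus M$. For an ensemble whose weight has infinite support and all moments finite, one can take the orthonormal polynomials of degrees $N,\dots,N+k-1$. The bound on the codimension of $M^q$ gives, for $\chi\in C_c(\R)$ with $0\le\chi\le1$,
\begin{equation}\label{eq:lower}
\sigma_{\Q^q}(\chi)\ge\sigma_\Q(\chi)+\nu_\Q(\chi)-k .
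\end{equation}

\begin{thm}\label{thm:limit}
Let $\P$ be an integrable process of depth $d$, and let $q$ have degree $k$. Let $\Q_n$ be orthogonal polynomial ensembles or integrable processes, with arbitrary reference measures, such that $\Q_n\Rightarrow\P$. Assume that
\begin{equation}\label{eq:tight}
\sup_{R>0}\ \liminf_{n\to\infty}\ \nu_{\Q_n}([-R,R])\ge\min(k,d).
\end{equation}
Then $q$ is admissible for $\Q_n$ for large $n$, and $\Q_n^q\Rightarrow\P^q$. In particular, if $d=0$, weak convergence alone implies the convergence of all Christoffel deformations.
\end{thm}

\begin{rem}\label{rem:jacobi}
If the orthonormal polynomials satisfy $xp_m=a_{m+1}p_{m+1}+b_mp_m+a_mp_{m-1}$, then $\int x^2p_m^2\,d\omega=a_{m+1}^2+b_m^2+a_m^2$. So, for weights with infinite support and finite moments, \eqref{eq:tight} holds whenever the coefficients $a_m,b_m$ with $N\le m\le N+k$ stay bounded along the sequence.
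\end{rem}

\subsection{Proof of Theorem \ref{thm:limit}}
We bound the deformed kernels from above by truncation, and their traces from below by \eqref{eq:lower}. The two bounds match in the limit.

The event $\{X\cap Z=\emptyset\}$ is open and has positive probability under $\P$, by Lemma \ref{lem:chain}(a). It thus has positive probability under $\Q_n$ for large $n$, which is admissibility. Let $\Pi_n$ denote the projection defining $\Q_n$.

Fix $\varepsilon>0$ and a non-negative $f\in C_c(\R)$, and put $I=\supp f$. Choose $\chi\in C_c(\R)$ with $\one_I\le\chi\le1$, equal to $1$ on an interval so large that
\[
\liminf_n\nu_{\Q_n}(\chi)\ge r-\varepsilon,\qquad\tr\chi\Phi'\ge k-\varepsilon,
\]
with $\Phi'$ as in \eqref{eq:ranks}. Then $\sigma_{\P^q}(\chi)\le\sigma_\P(\chi)+r-k+\varepsilon$. Since $\sigma_{\Q_n}(\chi)\to\sigma_\P(\chi)$, inequality \eqref{eq:lower} gives
\begin{equation}\label{eq:low2}
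\liminf_n\sigma_{\Q_n^q}(\chi)\ge\sigma_{\P^q}(\chi)-2\varepsilon .
\end{equation}

Let $J=\supp\chi$. By Proposition \ref{prop:trunc}, we can fix $t$ such that $g_t=q$ on $J$ and
\begin{equation}\label{eq:tfixed}
\|\one_J(K[g_t]-K^q)\one_J\|_1\le\varepsilon .
\end{equation}
The function $X\mapsto\prod_{x\in X}\min(|q(x)|^2/t^2,1)$ is bounded and continuous, and has positive mean under $\P$. Hence $\Q_n[g_t]\Rightarrow\P[g_t]$, and
\begin{equation}\label{eq:up}
\lim_n\sigma_{\Q_n[g_t]}(\chi)=\sigma_{\P[g_t]}(\chi)\le\sigma_{\P^q}(\chi)+\varepsilon .
\end{equation}

By Lemma \ref{lem:mult}(a), the operator $\one_J(\Pi_n[g_t]-\Pi_n^q)\one_J$ is non-negative. The trace norm of its compression to $I$ is therefore a trace, and
\[
\|\one_I(\Pi_n[g_t]-\Pi_n^q)\one_I\|_1\le\sigma_{\Q_n[g_t]}(\chi)-\sigma_{\Q_n^q}(\chi)\le3\varepsilon+o(1)
\]
by \eqref{eq:low2} and \eqref{eq:up}. We now apply \eqref{eq:lip} to this bound and to \eqref{eq:tfixed}, and use $\Q_n[g_t]\Rightarrow\P[g_t]$ once more. This gives
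\[
\limsup_n\big|\E_{\Q_n^q}e^{-S_f}-\E_{\P^q}e^{-S_f}\big|\le4\varepsilon .
\]
So the Laplace functionals converge, and $\Q_n^q\Rightarrow\P^q$. \qed

\subsection{The role of tightness}
At positive depth, weak convergence alone is not enough.

\begin{prop}\label{prop:sharp}
Let $\P$ be an integrable process of depth $d\ge1$ that is a weak limit of orthogonal polynomial ensembles with finite moments of all orders. Let $q=x-u$ with $u\in\supp\mu$. Then there are orthogonal polynomial ensembles $\Q_n\Rightarrow\P$, with finite moments of all orders, such that $\Q_n^q$ does not converge to $\P^q$.
\end{prop}

\begin{proof}
Consider an $N$-point ensemble with finite moments, and add to its weight the mass $t^{1-2N}$ at a point $t\to+\infty$ that is not already an atom. The moments of order at most $2N-2$ converge to their initial values. So does the partition function, and the new ensemble tends to the initial one in total variation. The moment of order $2N-1$ stays bounded, while that of order $2N$ tends to infinity. Hence the monic orthogonal polynomial of degree $N$ has bounded coefficients, and its norm tends to infinity.

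Applying this to each member of an approximating sequence, we get $\Q_n\Rightarrow\P$ with $\nu_{\Q_n}([-n,n])\to0$. We have $\sigma_{\Q_n^q}\le\sigma_{\Q_n}+\nu_{\Q_n}$, so the convergence $\Q_n^q\Rightarrow\P^q$ would imply $\sigma_{\P^q}\le\sigma_\P$.

Let $K_1(x,y)=K(x,y)+\varphi(x)\varphi(y)$ be the kernel of $L_1$. The measure $\sigma_{\P^q}-\sigma_\P$ has the continuous density $\varphi(x)^2-K_1(x,u)^2/K_1(u,u)$. Its integral is zero, and its value at $u$ is $-K(u,u)<0$. It is thus positive on a set of positive measure, a contradiction.
\end{proof}

\subsection{Deformations of conditional measures}
Let $\P_{n,X}$ be the conditional law of the configuration in $[-n,n]$, given that it coincides with $X$ outside this interval. Bufetov \cite[Theorem 1.4]{bufcond} proved that $\P_{n,X}$ is almost surely an orthogonal polynomial ensemble in the following situation: $K$ is a smooth integrable projection kernel in $L^2(\R,dx)$, the integral $\int K(x,x)(1+x^2)^{-1}dx$ is finite, and $\P$ is rigid in the sense of \cite{ghoshperes}. This covers the sine and Airy processes. For the discrete setting, see \cite[Proposition 3.4]{buflazag}.

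\begin{thm}\label{thm:cond}
Let $\P$ be an integrable process, of any depth, such that $\P_{n,X}$ is an orthogonal polynomial ensemble for all $n$ and $\P$-almost all $X$. Then, for every $q$, we have $(\P_{n,X})^q\Rightarrow\P^q$ for $\P$-almost all $X$.
\end{thm}

\begin{proof}
Write $q=q_1q_2$ with monic factors and $\deg q_1=r$. By Theorem \ref{thm:dich}, $\P^{q_1}=\Psi\P$ with $\Psi=\Delta_n\Theta_n$, where $\Delta_n$ is now formed with $q_1$. If $r=0$, we take $\Psi=1$. Let $f\in C_c(\R)$ be non-negative. Almost surely, for large $n$, the mean of $e^{-S_f}$ under $(\P_{n,X})^{q_1}$ is
\[
\frac{\E(\Delta_ne^{-S_f}\mid\cF_n)}{\E(\Delta_n\mid\cF_n)}
=\frac{\E(\Psi e^{-S_f}\mid\cF_n)}{\E(\Psi\mid\cF_n)}.
\]
By tail triviality this tends almost surely to $\E(\Psi e^{-S_f})$. Using a countable convergence-determining family of functions $f$, we get $(\P_{n,X})^{q_1}\Rightarrow\P^{q_1}$ almost surely. This proves the theorem if $k\le d$.

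Let $k>d$, so that $\deg q_1=d$. We claim that $\P^{q_1}$ is integrable of depth zero. It is the process of $H'=\{F\in H:q_1F\in L^2\}$ in $L^2(|q_1|^2\mu)$, whose kernel has the form \eqref{eq:tilde}. The components of $\widetilde V$ have no common zeros, and they are independent modulo null sets by Lemma \ref{lem:chain}(a). The rank and corank are infinite by \eqref{eq:ranks}. Suppose now that $F\in H'+xH'$ and $q_1F\in L^2$. Then $q_1F\in L_{d+1}=L_d\subset H_d$, so $F\in H$ by \eqref{eq:div}. Thus $F\in H'$, which proves the claim.

Theorem \ref{thm:limit} now applies to the ensembles $(\P_{n,X})^{q_1}$ and the polynomial $q_2$. Since $|q_1|\le C(1+|q|)$, we have $H'\cap L^2(|q|^2\mu)=H\cap L^2(|q|^2\mu)$. So the limit $(\P^{q_1})^{q_2}$ is $\P^q$.
\end{proof}

\section{The Plancherel measure, the $z$-measures and the Gamma process}\label{sec:ex}

\subsection{Kernels given by a three-term recurrence}
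Let $(\varphi_j)_{j\in\Z}$ be real entire functions, orthonormal in $L^2(\mu)$, such that
\begin{equation}\label{eq:rec}
x\varphi_j=a_{j+1}\varphi_{j+1}+b_j\varphi_j+a_j\varphi_{j-1},\qquad a_j>0,\quad b_j\in\R .
\end{equation}
Assume that, for each $v\in\C$, the numbers $\varphi_j(v)$ are not all zero and
\begin{equation}\label{eq:decay}
\sum_{j<0}(1+a_j^2)|\varphi_j(v)|^2<\infty .
\end{equation}
Let $\delta_0=\det(\ell_i(\varphi_{j-1}))_{i,j=1}^{2k}$. For $p=0,1$, let $D_p(x)$ be the determinant whose columns are $(\ell_1(\varphi_j),\dots,\ell_{2k}(\varphi_j),\varphi_j(x))^{\mathsf T}$, for $j=-p,\dots,2k-p$.

\begin{prop}\label{prop:rec}
Let $L$ be the closed span of the $\varphi_j$ with $j<0$. Then $\P_L$ is integrable of infinite depth, and $\P_L^q$ has the kernel
\begin{equation}\label{eq:kernelrec}
a_0a_1\cdots a_{2k}\,\frac{D_0(x)D_1(y)-D_1(x)D_0(y)}{\delta_0^2\,|q(x)q(y)|\,(x-y)}
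\end{equation}
with respect to $\mu$.
\end{prop}

\begin{proof}
Put $V_m=(a_m\varphi_m,\varphi_{m-1})$. By \eqref{eq:rec} and \eqref{eq:decay}, the Christoffel--Darboux summation gives
\[
\sum_{j<m}\varphi_j(v)\varphi_j(w)=\frac{V_m(v)\wedge V_m(w)}{v-w}.
\]
At a zero of $V_m$ all the $\varphi_j$ would vanish, so there is none. Moreover $K(\cdot,v)=\sum_{j<0}\varphi_j(v)\varphi_j\in L$. Thus $\P_L$ is integrable, and it is in normal form by the last assertion of Proposition \ref{prop:normal}. By Lemma \ref{lem:chain}(b), $L_m$ is the closed span of the $\varphi_j$ with $j<m$, and $d=\infty$.

We apply Theorem \ref{thm:kernel} with the pair $V_k$. By \eqref{eq:rec}, the independent functions $e_1,\dots,e_{2k}$ lie in the span of $\varphi_0,\dots,\varphi_{2k-1}$, hence form a basis of it. Modulo this span,
\[
x^ka_k\varphi_k\equiv a_k\cdots a_{2k}\,\varphi_{2k},\qquad x^k\varphi_{k-1}\equiv a_0\cdots a_{k-1}\,\varphi_{-1}.
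\]
A cyclic permutation of $2k+1$ columns is even, so \eqref{eq:kernel} becomes \eqref{eq:kernelrec}.
\end{proof}

\subsection{The Charlier ensemble and the Plancherel measure}
The poissonized Plancherel measure gives $\lambda$ the mass $\P_\alpha(\lambda)=e^{-\alpha}\alpha^{|\lambda|}(\dim\lambda/|\lambda|!)^2$. By \cite{boo,johansson}, the configuration $\{\lambda_i-i\}$ has the law $\P_L$ of Proposition \ref{prop:rec}, with the counting measure on $\Z$ and
\[
\varphi_j(x)=J_{x-j}(2\sqrt\alpha),\qquad a_j=\sqrt\alpha,\qquad b_j=j .
\]
The assumptions hold because $J_{v+m}(2\sqrt\alpha)\sim\alpha^{(v+m)/2}/\Gamma(v+m+1)$ as $m\to+\infty$. For distinct real roots, \eqref{eq:kernelrec} is the limit kernel of \cite[Theorem 3.1]{lazag}.

The $N$-point Charlier ensemble with parameter $\alpha/N$, shifted by $-N$, converges weakly to $\P_\alpha$ \cite{johansson}. Its recurrence coefficients of index $N+j$ are $\sqrt{\alpha(1+j/N)}$ and $j+\alpha/N$. By Theorem \ref{thm:limit} and Remark \ref{rem:jacobi}, its deformations converge weakly to $\P_\alpha^q$ for every $q$.

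By Theorem \ref{thm:dich}, $\P_\alpha^q$ is again carried by partitions. The configurations of two partitions agree outside a bounded interval. So, if $q$ has no root in $\Z$, the factorization $\Psi=\Delta_n\Theta_n$ gives
\begin{equation}\label{eq:partitions}
\P_\alpha^q(\lambda)=\mathrm{const}\cdot\P_\alpha(\lambda)\prod_{i\ge1}\left|\frac{q(\lambda_i-i)}{q(-i)}\right|^2 .
\end{equation}

\subsection{Christoffel deformations of the $z$-measures}
Let $0<\xi<1$. Assume that either $z'=\bar z\notin\R$ (principal series), or $z$ and $z'$ lie in one interval $(m,m+1)$ with $m\in\Z$ (complementary series). The $z$-measure is
\[
M_{z,z',\xi}(\lambda)=(1-\xi)^{zz'}\xi^{|\lambda|}\Big(\frac{\dim\lambda}{|\lambda|!}\Big)^2\prod_{(i,j)\in\lambda}(z+j-i)(z'+j-i).
\]
We view it as the law of $\{\lambda_i-i+1/2\}\subset\Z'=\Z+1/2$, and we give $\Z'$ the positive weights
\[
\mu(x)=\Gamma(x+z+\tfrac12)\Gamma(x+z'+\tfrac12).
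\]
With $\mathbf F(a,b;c;w)={}_2F_1(a,b;c;w)/\Gamma(c)$, define the real entire functions
\[
\varphi_j(x)=\frac{\xi^{(x-j-1/2)/2}(1-\xi)^{-x-(z+z')/2}}{\sqrt{\Gamma(z+j+1)\Gamma(z'+j+1)}}\,
\mathbf F\Big(x+z+\tfrac12,\,x+z'+\tfrac12;\,x-j+\tfrac12;\,\frac{\xi}{\xi-1}\Big).
\]
By Euler's transformation, $\sqrt\mu\,\varphi_j$ is the function $\psi_{-j-1/2}$ of Borodin and Olshanski. They proved that these functions are orthonormal in $\ell^2(\Z')$, and that $M_{z,z',\xi}$ is the determinantal process of the closed span of those with $j<0$ \cite{bomeixner}.

Gauss's contiguous relation in the parameter $c$ \cite[15.5.18]{dlmf} is \eqref{eq:rec}, for all complex $x$, with
\[
a_j=\frac{\sqrt{\xi(z+j)(z'+j)}}{1-\xi},\qquad b_j=\frac{(1+\xi)(j+\frac12)+\xi(z+z')}{1-\xi}.
\]
As $j\to-\infty$ with $x\in\C$ fixed, the function ${}_2F_1$ above tends to $1$ \cite[\S15.12]{dlmf}. By the reflection formula, $\varphi_j(x)$ is then non-zero and $O(|j|^C\xi^{|j|/2})$. So Proposition \ref{prop:rec} applies. The $z$-measure has infinite depth, and $M_{z,z',\xi}^q$ has the kernel \eqref{eq:kernelrec}. If $q$ has no root in $\Z'$, the analogue of \eqref{eq:partitions} holds, with the arguments of $q$ shifted by $1/2$.

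\begin{rem}\label{rem:lazag}
For distinct real roots, the determinants in \eqref{eq:kernelrec} are those of \cite[Theorem 4.2]{lazag}, up to row operations. The constant stated there differs from $a_0\cdots a_{2k}$, but their ratio stays bounded as $\xi\to1$. Theorem 4.5 of \cite{lazag} concerns the limit of $(1-\xi)^2$ times the kernel for $k=1$. The entries of an orthogonal projection in $\ell^2(\Z')$ are bounded by $1$, so that limit is zero and does not determine the deformed Gamma process. No normalizing factor is needed in Theorem \ref{thm:gamma}.
\end{rem}

\subsection{Deformations of the Gamma process}
Assume in addition that $z\ne z'$. Borodin and Olshanski \cite[Theorems 2.3 and 5.6]{bogamma} proved that $M_{z,z',\xi}$ converges weakly, as $\xi\to1$, to the Gamma process $M_{z,z'}$, and that the kernel of the latter is an orthogonal projection. With respect to $\mu$, this kernel is $K(x,y)=c\,V(x)\wedge V(y)/(x-y)$, where
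\begin{equation}\label{eq:gamma}
V(x)=\Big(\frac1{\Gamma(x+z'+\frac12)},\ \frac1{\Gamma(x+z+\frac12)}\Big),\qquad
c=\frac{\sin\pi z\,\sin\pi z'}{\pi\sin\pi(z-z')}.
\end{equation}

\begin{thm}\label{thm:gamma}
Let $z\ne z'$ belong to the principal or the complementary series, and let $q$ be a monic complex polynomial of degree $k\ge1$. Form $\delta$, $D_A$ and $D_B$ as in \eqref{eq:dets}, with $(A_r,B_r)$ replaced by the pair $V$ of \eqref{eq:gamma}. Then $\delta\neq0$, and $M_{z,z',\xi}^q\Rightarrow M_{z,z'}^q$ as $\xi\to1$. The limit has the correlation kernel
\[
c\,\sqrt{\mu(x)\mu(y)}\ \frac{D_A(x)D_B(y)-D_B(x)D_A(y)}{\delta^2\,|q(x)q(y)|\,(x-y)}
\]
with respect to the counting measure on $\Z'$, and it is singular with respect to $M_{z,z'}$. If the roots of $q$ are distinct points of $\Z'$, it is the reduced Palm measure of $M_{z,z'}$ at these points. Moreover, $\Q_n^q\Rightarrow M_{z,z'}^q$ for every sequence of orthogonal polynomial ensembles $\Q_n\Rightarrow M_{z,z'}$.
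\end{thm}

\begin{proof}
A constant complex matrix of determinant $c$ maps $V$ to a real pair, and the pair $(D_A,D_B)/\delta$ transforms by the same matrix. We may therefore compute with $V$, keeping the factor $c$. The components of $V$ have no common zeros, because $z-z'\notin\Z$.

As $x\to+\infty$, the components of $\sqrt{\mu(x)}\,V(x)$ are $x^{\pm(z-z')/2}(1+O(1/x))$. Since $z\ne z'$ and $|\operatorname{Re}(z-z')|<1$, no non-trivial combination of them is in $\ell^2(\Z')$. The density of particles is $c\,\frac{d}{dx}\log\big(\Gamma(x+z+\frac12)/\Gamma(x+z'+\frac12)\big)$, which tends to $0$ at $+\infty$ and to $1$ at $-\infty$ along $\Z'$. Thus $K$ and $1-K$ have infinite rank, and $M_{z,z'}$ is integrable of depth zero.

All the assertions now follow from Theorems \ref{thm:kernel}, \ref{thm:dich} and \ref{thm:limit}, provided that \eqref{eq:gamma} gives the normal form. By Proposition \ref{prop:normal}, we must check that $K(\cdot,v)\in L$ for $v\notin\R$. This function is in $L^2(\mu)$, since $W\subset L+xL$. So it is enough to prove that
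\begin{equation}\label{eq:repro}
\sum_{x\in\Z'}K(y,x)K(x,v)\mu(x)=K(y,v),\qquad y\in\Z' .
\end{equation}
Let
\[
U(t)=\Big(\frac{\sin\pi z'}{\Gamma(\frac12-t-z)},\ \frac{\sin\pi z}{\Gamma(\frac12-t-z')}\Big),\qquad
G(t)=\frac{K(y,t)}{t-v}\cdot\frac{U(t)\wedge V(v)}{U(t)\wedge V(t)} .
\]
The reflection formula gives
\[
U(t)\wedge V(t)=\frac{\sin\pi(z'-z)}{\pi}\cos\pi t,\qquad
U(x)=-\frac{\sin\pi x\,\sin\pi z\,\sin\pi z'}{\pi}\,\mu(x)V(x)\quad(x\in\Z').
\]
So $G$ has the residue $K(y,v)$ at $v$, the residue $-K(y,x)K(x,v)\mu(x)$ at $x\in\Z'$, and no other poles. On the circles $|t|=n$ with $n$ an integer, the reflection formula and Stirling's formula show that the product of a component of $U(t)$ and a component of $V(t)$ is $O(|\cos\pi t|\,n^{|\operatorname{Re}(z-z')|})$. Hence $G(t)=O(n^{-2+|\operatorname{Re}(z-z')|})=o(1/n)$ on these circles. The sum of the residues is therefore zero, which is \eqref{eq:repro}.
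\end{proof}

\begin{rem}
In the principal series, take $q(x)=\prod_{j=0}^{k-1}(x+z+j+\frac12)$. The matrix $T=\operatorname{diag}(q,q^*)$ makes $TV$ divisible by $qq^*$, and \eqref{eq:tilde} gives $M_{z,z'}^q=M_{z+k,z'+k}$. For this series, the chain of Gamma processes studied by Bufetov and Olshanski \cite{bufolsh} is thus a chain of Christoffel deformations with non-real roots.
\end{rem}

\begin{thebibliography}{99}

\bibitem{bertolacafasso} \emph{M. Bertola, M. Cafasso}. Darboux transformations and random point processes. {\it Int. Math. Res. Not.} (2015), arXiv:1401.4752.

\bibitem{boo} \emph{A. Borodin, A. Okounkov, G. Olshanski}. Asymptotics of Plancherel measures for symmetric groups. {\it J. Amer. Math. Soc.} 13 (2000), 481--515.

\bibitem{bogamma} \emph{A. Borodin, G. Olshanski}. Random partitions and the Gamma kernel. {\it Adv. Math.} 194 (2005), 141--202.

\bibitem{bomeixner} \emph{A. Borodin, G. Olshanski}. Meixner polynomials and random partitions. {\it Moscow Math. J.} 6 (2006), 629--655.

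\bibitem{debranges} \emph{L. de Branges}. Hilbert spaces of entire functions. {\it Prentice-Hall} (1968).

\bibitem{bufmult} \emph{A. I. Bufetov}. Multiplicative functionals of determinantal processes. {\it Russian Math. Surveys} 67 (2012), 181--182.

\bibitem{bufquasi} \emph{A. I. Bufetov}. Quasi-symmetries of determinantal point processes. {\it Ann. Probab.} 46 (2018), 956--1003.

\bibitem{bufcond} \emph{A. I. Bufetov}. Conditional measures of determinantal point processes. {\it Funct. Anal. Appl.} 54 (2020), 7--20, arXiv:1605.01400.

\bibitem{buflazag} \emph{A. I. Bufetov, P. Lazag}. A determinantal point process governed by an integrable projection kernel is Giambelli compatible. arXiv:2111.05606.

\bibitem{bufolsh} \emph{A. I. Bufetov, G. Olshanski}. A hierarchy of Palm measures for determinantal point processes with gamma kernels. arXiv:1904.13371.

\bibitem{bqs} \emph{A. I. Bufetov, Y. Qiu, A. Shamov}. Kernels of conditional determinantal measures and the Lyons--Peres completeness conjecture. {\it J. Eur. Math. Soc.} 23 (2021), 1477--1519.

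\bibitem{bufrom} \emph{A. I. Bufetov, R. V. Romanov}. Division subspaces and integrable kernels. {\it Bull. Lond. Math. Soc.} 51 (2019), arXiv:1707.03463.

\bibitem{claeysglesner} \emph{T. Claeys, G. Glesner}. Determinantal point processes conditioned on randomly incomplete configurations. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 59 (2023), 2189--2219.

\bibitem{ghoshperes} \emph{S. Ghosh, Y. Peres}. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. {\it Duke Math. J.} 166 (2017), 1789--1858.

\bibitem{johansson} \emph{K. Johansson}. Discrete orthogonal polynomial ensembles and the Plancherel measure. {\it Ann. of Math.} 153 (2001), 259--296.

\bibitem{kato} \emph{T. Kato}. Perturbation theory for linear operators. {\it Springer} (1966).

\bibitem{lazag} \emph{P. Lazag}. Explicit description of Christoffel deformations and Palm measures of the Plancherel measure, the $z$-measures and the Gamma process. {\it Bull. Sci. Math.} (2025), 103693. Statements are numbered as in the arXiv version.

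\bibitem{nns} \emph{A. Nazarov, P. Nikitin, A. Selemenchuk}. Christoffel transform and symplectic skew Howe duality. arXiv:2609.07310.

\bibitem{dlmf} \emph{F. W. J. Olver et al.\ (eds.)}. NIST handbook of mathematical functions. {\it Cambridge University Press} (2010).

\bibitem{powersstormer} \emph{R. T. Powers, E. St\o rmer}. Free states of the canonical anticommutation relations. {\it Comm. Math. Phys.} 16 (1970), 1--33.

\bibitem{romanov} \emph{R. Romanov}. Functional description of a class of quasi-invariant determinantal processes. arXiv:2212.13672.

\bibitem{shiraitakahashi} \emph{T. Shirai, Y. Takahashi}. Random point fields associated with certain Fredholm determinants I: fermion, Poisson and boson point processes. {\it J. Funct. Anal.} 205 (2003), 414--463.

\bibitem{silvatoloza} \emph{L. O. Silva, J. H. Toloza}. De Branges spaces and Krein's theory of entire operators. arXiv:1309.1991.

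\bibitem{soshnikov} \emph{A. Soshnikov}. Determinantal random point fields. {\it Russian Math. Surveys} 55 (2000), 923--975.

\end{thebibliography}
\end{document}
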